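\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SD}{\mathrm{SD}_2}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qf}{\operatorname{qf}}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\ts}{\theta_t^\star}
\newcommand{\Us}{U^\star}
\newcommand{\Ut}{\widetilde U}
\newcommand{\Ub}{\breve U}
\newcommand{\Tgd}{T_{\mathrm{GD}}}
\newcommand{\Tpm}{T_{\mathrm{pm}}}
\newcommand{\Tci}{T_{\mathrm{con,init}}}
\newcommand{\Tcg}{T_{\mathrm{con,GD}}}

\begin{document}

\title{One Potential Suffices: A Short Proof for Communication-Efficient Decentralized Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
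\maketitle

\begin{abstract}
In decentralized multi-task representation learning, the nodes of a network jointly recover a $d\times T$ matrix of rank $r$ from $n<d$ Gaussian measurements of each column. Kang and Moothedath showed that their algorithm, Dif-AltGDmin, reaches accuracy $\epsilon$ with a number of communication rounds per iteration that does not depend on $\epsilon$. We give a short, self-contained proof of their theorem, initialization included. The induction carries a single number. Several errors that earlier proofs had to make small are treated as weights on the tasks, and the remaining noise is conditionally Gaussian. The proof also weakens the hypotheses: the basin of attraction has constant radius, and the sample complexity is linear in $r$ instead of quadratic.
\end{abstract}

\section{Introduction}

Multi-task representation learning (MTRL) uses the structure shared by related tasks to learn each of them from few samples. In the linear model, the task parameters lie in one low-dimensional subspace. When the tasks are spread over a network with no server, the nodes have to find this subspace by exchanging messages with their neighbors, and the number of exchanges becomes a central cost.

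Kang and Moothedath \cite{KM} proposed Dif-AltGDmin for this problem. Their main theorem says that a fixed number of averaging rounds per iteration is enough for every target accuracy. The proof follows the subspace distance, two kinds of consensus error, and a projected version of each kind. It imports its estimates for least squares, gradients and initialization from \cite{MV}, and relies on the noisy power method \cite{HP}. \emph{How much of this machinery does the theorem need?}

This paper makes three contributions, summarized in Table~\ref{tab}.
\begin{itemize}
\item \emph{One potential.} Every local gradient is bounded by a multiple of the current error, and hence so is the disagreement left after averaging. We add a scaled disagreement to the subspace distance at one node and show that the sum contracts. No projected consensus error appears.
\item \emph{Errors as weights.} Three effects merely multiply each task by a positive number: truncation, the fluctuation of a gradient along the task's own error, and inexact averaging during initialization. Such weights do not move a column space, so it is enough to bound them by constants. In particular, the decentralized initialization is an \emph{exact} power iteration.
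\item \emph{Weaker hypotheses.} For the same algorithm and step size, the proof needs fewer samples and a shorter initialization. We also determine the role of a logarithmic sample condition that \cite{KM} uses in its proof but does not display in its theorem.
\end{itemize}
The only random matrix result quoted in the proof of Theorem~\ref{thm} is the standard bound on the singular values of a Gaussian matrix.

\begin{table}[ht]
\caption{The two proofs. Numerical constants are omitted in the last four rows.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
 & \cite{KM}, with the results it builds on & This paper\\
\midrule
Quantities in the induction & three, plus two consensus errors & one\\
Sampling errors & Bernstein-type bounds and nets & Gaussian matrix norms\\
Initialization & subspace perturbation, noisy power method & exact power iteration\\
QR perturbation & both factors & orthonormal factor\\
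Initial accuracy required & $0.02/(\sqrt r\kappa^2)$ & $0.1$\\
\midrule
$\Tpm$ & $\kappa^2\log(d\kappa)$ & $\log d$\\
$\Tci\log(1/\gamma)$ & $\log(Ldr\kappa)$ & $\log L$\\
$\Tcg\log(1/\gamma)$ & $\log(Lr\kappa)$ & $\log(Lr\kappa)$\\
$nT$ & $\kappa^6\mu^2(d+T)r(\kappa^2r+\log\frac1\epsilon)$ & $\kappa^6\mu^2(d+T)r(1+\log\frac1\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The centralized method was analyzed by Nayer and Vaswani \cite{NV}, and a closely related one by Collins et al.\ \cite{CHMS}. The simplest earlier analysis we know is Vaswani's \cite{V}. Like \cite{KM}, we follow it in bounding the new subspace distance by the projected norm of the update divided by its least singular value. That truncation reweights the columns \emph{in expectation} is shown in \cite{NV}; we use the realized weights. Moothedath and Vaswani \cite{MV} gave a decentralized guarantee in which the rounds per iteration grow with $\log(1/\epsilon)$. The algorithm studied here, and the removal of that growth, are due to Kang and Moothedath \cite{KM}.

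Several of our devices are known elsewhere. Combining optimization error and disagreement in one Lyapunov function is common in decentralized optimization, and Ye and Zhang \cite{YZ} obtained accuracy-independent consensus for decentralized PCA. Reading an alternating method as a perturbed eigenspace iteration goes back to \cite{JNS}. The iteration that appears here is the matrix form of Krasulina's method, studied by Tang \cite{Tang}. Our bound for a single task is the usual argument for sketched least squares \cite{Sarlos}, and our treatment of power iteration from a Gaussian start is standard \cite{HMT}.

Rates linear in $r$ are known for other, centralized estimators. These include a moment method \cite{NSXY} and a two-phase gradient method \cite{DDF}; the isometry assumption of the latter requires $n\ge d$. We are not aware of an earlier bound linear in $r$ for AltGDmin including its initialization.

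\section{Notations and Problem Formulation}

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i$ for the $i$th largest singular value. The matrix with columns $v_1,\dots,v_T$ is $[v_t]$. A subscript $S\subseteq[T]$ on such a matrix keeps the columns in $S$. For $Z$ of full column rank, $\qf(Z)$ is the factor $Q$ in the QR decomposition $Z=QR$ in which $R$ has positive diagonal. For $d\times r$ matrices $U,V$ with orthonormal columns,
\[
\SD(U,V):=\|(I-UU^\top)V\|=\bigl(1-\sigma_r(U^\top V)^2\bigr)^{1/2}=\SD(V,U).
\]
The letters $c,C$ denote positive numerical constants.

\smallskip
\noindent\textbf{Problem Setting.} The unknown $\Ts=[\ts]\in\R^{d\times T}$ has rank $r<\min(d,T)$. The columns of $\Us$ are an orthonormal basis of its range. Its extreme nonzero singular values are $\sigma^\star_{\max}$ and $\sigma^\star_{\min}$, and $\kappa=\sigma^\star_{\max}/\sigma^\star_{\min}$. Task $t$ has $n$ observations $y_t=X_t\ts$. As in \cite{KM}, we work in the regime $n<d$.

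\smallskip
\noindent\textbf{Decentralized Setting.} The sets $S_1,\dots,S_L$ partition $[T]$, and node $g$ holds the tasks in $S_g$. The nodes communicate through a symmetric doubly stochastic matrix $W$ whose off-diagonal entries are supported on the edges of the network.

\smallskip
\noindent\textbf{Assumptions.} We keep the assumptions of \cite{KM}.

\begin{assumption}\label{a1}
For some $\mu>1$ and all $t$, $\|\ts\|\le\mu\sigma^\star_{\max}\sqrt{r/T}$.
\end{assumption}
\begin{assumption}\label{a2}
All entries of $X_1,\dots,X_T$ are independent standard Gaussians.
\end{assumption}
\begin{assumption}\label{a3}
The network is undirected and connected, with $\gamma:=\max(|\lambda_2(W)|,|\lambda_L(W)|)<1$.
\end{assumption}

\section{The Algorithm of Kang and Moothedath}

The samples of each task are split into $2\Tgd+2$ disjoint batches. In \cite{KM}, the letter $n$ denotes both the total and the size of a batch. We write $m$ for the size of the $2\Tgd$ batches used in the iterations, and $m_0\ge m$ for the size of the two used in initialization. Equal sizes are allowed. From now on, $(X_t,y_t)$ means the batch in use, and all iteration counts are positive integers.

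\subsection{Agreement Protocol}

After $k$ rounds of averaging on inputs $Z_1,\dots,Z_L$, node $g$ holds $\sum_j(W^k)_{gj}Z_j$. We use only that
\begin{equation}\label{mix}
\bigl|(W^k)_{gj}-1/L\bigr|\le\bigl\|W^k-\mathbf 1\mathbf 1^\top/L\bigr\|=\gamma^k .
\end{equation}

\subsection{Decentralized Spectral Initialization}

Let $A=W^{\Tci}$. From the first batch, node $g$ obtains by agreement the threshold
\[
\alpha_g=\frac{9\kappa^2\mu^2}{m_0T}\sum_jLA_{gj}\sum_{t\in S_j}\|y_t\|^2 .
\]
On the second batch, for $t\in S_g$, it forms $z_t$ by zeroing the entries of $y_t$ whose square exceeds $\alpha_g$. Put $\Theta_0=[X_t^\top z_t/m_0]$.

All nodes start from $U=\qf(\Omega)$, where $\Omega$ is a common $d\times r$ standard Gaussian matrix independent of the data. The following is repeated $\Tpm$ times: node $1$ computes
\begin{equation}\label{pm}
U\leftarrow\qf\Bigl(\sum_jA_{1j}(\Theta_0)_{S_j}(\Theta_0)_{S_j}^\top U\Bigr)
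\end{equation}
by agreement and broadcasts the result. Every node takes the final $U$ as $U_g^{(0)}$.

\subsection{Dif-AltGDmin}

In iteration $\tau=1,\dots,\Tgd$, node $g$ performs the steps below. The first two use one fresh batch each.
\begin{align*}
&\text{Minimization:}&& b_t^{(\tau)}=(X_tU_g^{(\tau-1)})^\dagger y_t,\qquad \theta_t^{(\tau)}=U_g^{(\tau-1)}b_t^{(\tau)}\qquad(t\in S_g),\\
&\text{Gradient:}&& \Ub_g=U_g^{(\tau-1)}-\eta L\sum_{t\in S_g}X_t^\top(X_t\theta_t^{(\tau)}-y_t)\,b_t^{(\tau)\top},\\
&\text{Diffusion:}&& \Ut_g=\sum_j(W^{\Tcg})_{gj}\Ub_j,\\
&\text{Projection:}&& U_g^{(\tau)}=\qf(\Ut_g).
\end{align*}

\section{Main Result and Discussion}

\subsection{Main Result}

\begin{theorem}\label{thm}
Under Assumptions \ref{a1}--\ref{a3}, let $0<\epsilon<1$ and $\eta=0.4/(m\sigma_{\max}^{\star2})$. Suppose that
\begin{enumerate}
\item[a)] $\Tpm\ge1+\log d$ and $\Tci\ge\log(10L)/\log(1/\gamma)$;
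\item[b)] $\Tgd\ge4\kappa^2\log(1/\epsilon)$ and $\Tcg\ge\log(3\cdot10^4L^2r\kappa^4)/\log(1/\gamma)$;
\item[c)] $mT\ge C\kappa^4\mu^2(d+T)r$;
\item[d)] $m\ge C\log(dT)$.
\end{enumerate}
Then the following hold together with probability at least $1-1/d$:
\begin{enumerate}
\item[1)] $\|\theta_t^{(\Tgd)}-\ts\|\le1.4\epsilon\|\ts\|$ for every task $t$;
\item[2)] $\SD(U_g^{(\Tgd)},\Us)\le\epsilon$ for every node $g$.
\end{enumerate}
\end{theorem}

\subsection{Iteration and Sample Complexities}

We check that Theorem~\ref{thm} contains \cite[Theorem 1]{KM}.

\smallskip
\noindent\textbf{Iteration complexity.} The counts prescribed in \cite{KM} are $\Tgd=C\kappa^2\log(1/\epsilon)$ and those in Table~\ref{tab}. They satisfy a) and b). The time and communication bounds derived from them are therefore unchanged.

\smallskip
\noindent\textbf{Sample complexity.} With this $\Tgd$, there are $O(\kappa^2(1+\log(1/\epsilon)))$ batches. Hence c) holds once
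\begin{equation}\label{total}
nT\ge C\kappa^6\mu^2(d+T)r\bigl(1+\log(1/\epsilon)\bigr),
\end{equation}
whether the batches are equal or half the data is reserved for initialization. The hypothesis in \cite{KM} is \eqref{total} with the larger term $\kappa^2r$ in place of $1$.

\smallskip
\noindent\textbf{Condition d).} This condition is not displayed in \cite[Theorem 1]{KM}. It is assumed in Step~1 of the proof there and in Lemma~1 there, and it appears in the caption of that paper's Table~I. Section~\ref{sec:log} shows that part 1) is false without it, whereas part 2) remains true.

\section{Preliminaries}

\noindent\textbf{Definitions.} Rescaling $\Ts$ leaves every $U_g^{(\tau)}$ unchanged, so we take $\sigma^\star_{\max}=1$. Then $r/\kappa^2\le\|\Ts\|_F^2\le r$. Put
\[
P=I-\Us{\Us}^\top,\qquad \nu=\frac{0.01}{\kappa^2},\qquad \lambda=\frac{\nu}{\sqrt r},\qquad \zeta=\mu\sqrt{\frac{r(d+T)}{mT}},
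\]
and define $\zeta_0\le\zeta$ in the same way with $m_0$. Assumption~\ref{a1} and condition c) give
\begin{equation}\label{zeta}
\sqrt{(d+T)/m}\;\|\ts\|\le\zeta\le\nu/20,\qquad m\ge400(r+1).
\end{equation}
Failure probabilities are counted in units of $q:=2Te^{-m/800}+4e^{-4(d+T)}$.

\begin{proposition}[{\cite[Theorem II.13]{DS}}]\label{p:ds}
Let $G$ be a $k\times l$ standard Gaussian matrix and $s\ge0$. With probability at least $1-2e^{-s^2/2}$, every unit vector $x$ satisfies $\sqrt k-\sqrt l-s\le\|Gx\|\le\sqrt k+\sqrt l+s$.
\end{proposition}

Take $s=\sqrt m/20$. For a fresh batch and a fixed subspace $\mathcal V$ of dimension $r+1$, we get
\begin{equation}\label{iso}
0.9\|v\|\le\|X_tv\|/\sqrt m\le1.1\|v\|\qquad\text{for all }v\in\mathcal V,
\end{equation}
except with probability $2e^{-m/800}$. This and Proposition~\ref{p:back} also apply with $m_0$ in place of $m$.

\begin{proposition}[Gaussian columns]\label{p:cols}
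Let $G$ have at most $d$ rows and $T$ independent centered Gaussian columns, with covariances $\preceq s_t^2I$. Then $G=\Gamma\diag(s_t)$, where $\|\Gamma\|\le5\sqrt{d+T}$ except with probability $4e^{-4(d+T)}$.
\end{proposition}
\begin{proof}
Divide column $t$ by $s_t$, leaving it zero if $s_t=0$. This gives $\Gamma$, with column covariances $C_t\preceq I$. Let $\Gamma'$ be independent of $\Gamma$, with independent $N(0,I-C_t)$ columns. Both $\Gamma+\Gamma'$ and $\Gamma-\Gamma'$ are standard Gaussian, and $\Gamma$ is their average. Apply Proposition~\ref{p:ds} to each with $s=3\sqrt{d+T}$.
\end{proof}

The next statement serves both the initialization and the gradient step.

\begin{proposition}[Weights plus Gaussian noise]\label{p:back}
Fix $v_1,\dots,v_T\in\R^d$ and take a fresh batch. Form $z_t$ by zeroing the entries of $X_tv_t$ whose square exceeds a fixed threshold, which may depend on $t$ and may be infinite. Put $\beta_t=\|z_t\|^2/(m\|v_t\|^2)$, with $\beta_t=1$ if $v_t=0$. Then
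\[
[X_t^\top z_t/m]=[v_t]\diag(\beta_t)+\Gamma\diag(\|z_t\|/m),
\]
where $\|\Gamma\|\le5\sqrt{d+T}$ except with probability $4e^{-4(d+T)}$.
\end{proposition}
\begin{proof}
Let $P_t$ project onto $v_t^\perp$. Since $\langle X_tv_t,z_t\rangle=\|z_t\|^2$,
\[
X_t^\top z_t/m=\beta_tv_t+(X_tP_t)^\top z_t/m .
\]
The matrix $X_tP_t$ is independent of $X_tv_t$. Given all the $z_t$, the last terms are therefore independent centered Gaussians with covariances $(\|z_t\|/m)^2P_t$. Apply Proposition~\ref{p:cols}.
\end{proof}

The last statement is classical \cite{Stewart,Sun}. We include the proof.

\begin{proposition}[QR is Lipschitz]\label{p:qr}
If $\sigma_r\ge0.99$ on the segment joining $Z_0,Z_1\in\R^{d\times r}$, then $\|\qf(Z_1)-\qf(Z_0)\|_F\le1.5\|Z_1-Z_0\|_F$.
\end{proposition}
\begin{proof}
Differentiate $Z=QR$ along the segment to get $H:=\dot ZR^{-1}=\dot Q+Q\dot RR^{-1}$. Thus $\dot Q$ and $H$ have the same component orthogonal to the range of $Q$. The matrix $Q^\top\dot Q$ is skew-symmetric. It agrees with $Q^\top H$ below the diagonal, because $\dot RR^{-1}$ is upper triangular. Hence $\|\dot Q\|_F\le\sqrt2\|H\|_F\le1.5\|\dot Z\|_F$, and we integrate.
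\end{proof}

\section{Proof of Theorem \ref{thm}}

The quantity we follow is
\[
\Phi^{(\tau)}:=\|PU_1^{(\tau)}\|+\frac1\lambda\max_g\|U_g^{(\tau)}-U_1^{(\tau)}\|_F .
\]
Since $\lambda\le1$, it bounds $\SD(U_g^{(\tau)},\Us)=\|PU_g^{(\tau)}\|$ at every node. The next two lemmas assume a)--c) and are proved in Section~\ref{sec:lem}.

\smallskip
\noindent\textbf{\emph{Step 1. The potential starts small.}}

\begin{lemma}\label{l:init}
Let $40\kappa\zeta_0\le\delta_0\le0.1$. Then $\Phi^{(0)}\le\delta_0$ except with probability $3q+1/(2d)$.
\end{lemma}

By \eqref{zeta}, we may take $\delta_0=0.1$.

\smallskip
\noindent\textbf{\emph{Step 2. The potential contracts.}}

\begin{lemma}\label{l:step}
Condition on everything before iteration $\tau$, and suppose that $\delta:=\Phi^{(\tau-1)}\le0.1$. Except with probability $2q$,
\[
\|\theta_t^{(\tau)}-\ts\|\le1.25\,\delta\|\ts\|\quad\text{for all }t,\qquad\text{and}\qquad
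\Phi^{(\tau)}\le\Bigl(1-\frac1{4\kappa^2}\Bigr)\delta .
\]
\end{lemma}

\noindent\textbf{\emph{Step 3. Conclusion.}} Since $2\Tgd+2\le n<d$, the total failure probability is at most
\[
(2\Tgd+3)q+\frac1{2d}\le2dTe^{-m/800}+4de^{-4d}+\frac1{2d}\le\frac1{4d}+\frac1{4d}+\frac1{2d}.
\]
This is the only use of d). Outside the failure event, induction gives $\Phi^{(\tau)}\le\delta_0(1-1/(4\kappa^2))^\tau$ for all $\tau\le\Tgd$. By b),
\[
\Phi^{(\Tgd)}\le\delta_0\epsilon,\qquad \Phi^{(\Tgd-1)}\le\tfrac43\delta_0\epsilon\le\epsilon .
\]
The first bound gives part 2). The second, with Lemma~\ref{l:step} at $\tau=\Tgd$, gives part 1).\qed

\section{Proof of Lemmas}\label{sec:lem}

\subsection{Proof of Lemma \ref{l:init}}

All nodes end the initialization with the same matrix $U$, so $\Phi^{(0)}=\|PU\|$. By \eqref{mix} and a), every $LA_{gj}$ lies in $[0.9,1.1]$.

\subsubsection{Truncation reweights the tasks}
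In both batches, apply \eqref{iso} for each $t$ to a subspace containing $\ts$. The first batch gives, for all $g$ and $t$,
\[
\alpha_g\ge9\cdot0.9\cdot0.81\,\kappa^2\mu^2\|\Ts\|_F^2/T\ge4\mu^2r/T\ge4\|\ts\|^2 .
\]
Condition on that batch and apply Proposition~\ref{p:back} with $v_t=\ts$. If $\ts\ne0$, then $\beta_t$ is at least the average of $m_0$ independent copies of $x^2\mathbf 1_{\{x^2\le4\}}$, where $x\sim N(0,1)$. This variable lies in $[0,4]$ and has mean above $0.73$. By Hoeffding's inequality, $\beta_t\ge1/2$ except with probability $e^{-m_0/800}$. Also $\|z_t\|\le1.1\sqrt{m_0}\|\ts\|$, so the noise term has norm at most $5.5\zeta_0$. Except with probability $3q$, we therefore have
\begin{equation}\label{init}
\Theta_0=\Ts D_0+N_0,\qquad D_0\succeq\tfrac12I\text{ diagonal},\qquad\|N_0\|\le\frac{\delta_0}{6\kappa}.
\end{equation}

\subsubsection{Inexact averaging reweights them again}
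Put $w_t=LA_{1j}$ for $t\in S_j$, and $Y=\Theta_0\diag(\sqrt{w_t})$. The argument of $\qf$ in \eqref{pm} is exactly $YY^\top U/L$. Thus \eqref{pm} is power iteration on the fixed matrix $YY^\top$.

By \eqref{init} and $P\Ts=0$, we have $\sigma_r(Y)\ge0.4/\kappa$ and $\|PY\|\le0.2\delta_0/\kappa$. Let $Q$ and $V$ hold the top $r$ left and right singular vectors of $Y$, and let $\Sigma$ hold the singular values. Then $Q=YV\Sigma^{-1}$, and $Y-PY$ has rank at most $r$. Hence
\begin{equation}\label{gap}
\max\Bigl(\|PQ\|,\ \frac{\sigma_{r+1}(Y)}{\sigma_r(Y)}\Bigr)\le\frac{\|PY\|}{\sigma_r(Y)}\le\frac{\delta_0}2 .
\end{equation}

\subsubsection{Power iteration}
Given the data, $Q^\top\Omega$ is an $r\times r$ standard Gaussian matrix. The norm of each row of its inverse is the reciprocal of the distance from one column to the span of the others. That distance is distributed as $|N(0,1)|$, so it is below $1/(4dr)$ with probability at most $1/(4dr)$. By Markov's inequality, $\|\Omega\|_F^2\le4d^2r$ except with probability $1/(4d)$. So, except with probability $1/(2d)$,
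\[
\|\Omega\|\,\|(Q^\top\Omega)^{-1}\|\le2d\sqrt r\cdot4dr^{3/2}\le8d^4 .
\]
With $k=\Tpm$, the output is $U=(YY^\top)^k\Omega J$ for some $r\times r$ matrix $J$. The matrix $Q^\top U=\Sigma^{2k}Q^\top\Omega J$ has norm at most $1$, so $\|J\|\le\sigma_r(Y)^{-2k}\|(Q^\top\Omega)^{-1}\|$. Therefore
\[
\|(I-QQ^\top)U\|\le\sigma_{r+1}(Y)^{2k}\|\Omega\|\|J\|\le8d^4(\delta_0/2)^{2k}\le\delta_0/2,
\]
because $20^{2k-1}\ge8d^4$ by a). With \eqref{gap}, this gives $\|PU\|\le\|PQ\|+\|(I-QQ^\top)U\|\le\delta_0$.\qed

\subsection{Proof of Lemma \ref{l:step}}

Write $U_g=U_g^{(\tau-1)}$ and $U_g^+=U_g^{(\tau)}$, and drop the other iteration indices. Put
\[
U=U_1,\qquad\Pi=I-UU^\top,\qquad B=[b_t],\qquad e_t=\theta_t-\ts,\qquad E=[e_t].
\]
By the definition of $\delta$, we have $\SD(U_g,\Us)\le\delta$ and $\|U_g-U\|_F\le\lambda\delta$ for all $g$. In particular, $\|\Pi\Ts\|\le\delta$. We show that every node takes the same step \eqref{kras}, up to an error $4\nu\delta$. In expressions indexed by $t$, the letter $g$ denotes the node holding $t$.

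\subsubsection{Minimization}
Let $p_t=(I-U_gU_g^\top)\ts$, so that $\|p_t\|\le\delta\|\ts\|$. Apply \eqref{iso} to a subspace containing $\ts$ and the range of $U_g$. The vector $b_t$ fits the data at least as well as $U_g^\top\ts$, that is, $\|X_te_t\|\le\|X_tp_t\|$. This gives the first claim:
\begin{equation}\label{task}
\|e_t\|\le(1.1/0.9)\|p_t\|\le1.25\,\delta\|\ts\|.
\end{equation}
Next, let $\xi_t:=b_t-U_g^\top\ts=(X_tU_g)^\dagger X_tp_t$. The vector $X_tp_t$ is independent of $X_tU_g$. Given all the matrices $X_tU_g$, Proposition~\ref{p:cols} therefore applies to $[\xi_t]$ with $s_t=\|p_t\|/\sigma_r(X_tU_g)$. By \eqref{iso} and \eqref{zeta}, it gives $\|[\xi_t]\|\le6\zeta\delta$, and so
\begin{equation}\label{A}
\|[\xi_t]\|\le\nu\delta .
\end{equation}
Replacing $U_g$ by $U$ in every column costs little. Since $\lambda\sqrt r=\nu$,
\[
\|[(U_g-U)^\top\ts]\|_F\le\nu\delta,\qquad\|[(U_g-U)b_t]\|_F\le\nu\delta\|B\|.
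\]
Using also $E+\Pi\Ts=[(U_g-U)b_t]+U(B-U^\top\Ts)$, we deduce from \eqref{A} that
\begin{equation}\label{BE}
\|B-U^\top\Ts\|\le2\nu\delta,\qquad\|B\|\le1.01,\qquad\|E+\Pi\Ts\|\le3.01\nu\delta .
\end{equation}

\subsubsection{Gradient}
For $S\subseteq[T]$, let $G(S)=\frac1m\sum_{t\in S}X_t^\top X_te_tb_t^\top$, so that $\Ub_g=U_g-0.4L\,G(S_g)$. Condition on the minimization batch. Apply Proposition~\ref{p:back} with $v_t=e_t$ and no truncation, and apply \eqref{iso} to a subspace containing $e_t$. We obtain
\[
[X_t^\top X_te_t/m]=ED+N,
\]
where $D$ is diagonal with entries in $[0.81,1.21]$, and $\|N\|\le7\zeta\delta$ by \eqref{task}. Hence
\begin{equation}\label{B}
\|G(S)-(ED)_SB_S^\top\|\le\nu\delta\qquad\text{for all }S\subseteq[T].
\end{equation}
We have excluded events of total probability at most $2q$. The rest of the proof is a deterministic consequence of \eqref{A} and \eqref{B}.

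Let $M=\Ts D{\Ts}^\top$. Then
\[
EDB^\top+\Pi MU=(E+\Pi\Ts)DB^\top-\Pi\Ts D(B-U^\top\Ts)^\top .
\]
By \eqref{BE}, the two terms on the right have norms at most $3.7\nu\delta$ and $0.3\nu\delta$, and $\|E\|\le1.04\delta$. With \eqref{B}, this gives
\begin{equation}\label{grad}
\|G([T])+\Pi MU\|\le5\nu\delta,\qquad\|G(S_g)\|\le2\delta .
\end{equation}

\subsubsection{Diffusion}
By \eqref{grad}, $\|\Ub_j-U\|_F\le\lambda\delta+0.8L\sqrt r\,\delta\le L\sqrt r\,\delta$. Let
\[
\widehat U=\frac1L\sum_j\Ub_j=\frac1L\sum_jU_j-0.4\,G([T]).
\]
Condition b) says that $\gamma^{\Tcg}\le\lambda^2/(3L^2)$. The rows of $W^{\Tcg}$ sum to one, so \eqref{mix} gives
\begin{equation}\label{cons}
\|\Ut_g-\widehat U\|_F=\Bigl\|\sum_j\Bigl((W^{\Tcg})_{gj}-\frac1L\Bigr)(\Ub_j-U)\Bigr\|_F\le\frac{\lambda\nu\delta}3 .
\end{equation}
The factor $\delta$ on the right is the reason $\Tcg$ need not depend on $\epsilon$. The average of the $U_j$ is within $\lambda\delta$ of $U$. Combining this with \eqref{grad} and \eqref{cons}, we get for every $g$
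\begin{equation}\label{kras}
\Ut_g=U+0.4\,\Pi MU+\Delta_g,\qquad\|\Delta_g\|\le4\nu\delta .
\end{equation}

\subsubsection{Projection}
Since $U^\top\Pi=0$, every $\Ut_g$ lies in the convex set $\{Z:\|U^\top Z-I\|\le\nu\}$. On this set, $\sigma_r\ge1-\nu\ge0.99$. Proposition~\ref{p:qr} and \eqref{cons} give
\begin{equation}\label{dis}
\|U_g^+-U_1^+\|_F\le\lambda\nu\delta .
\end{equation}
Since $PM=0$, equation \eqref{kras} also gives
\[
P\Ut_1=PU(I-0.4\,U^\top MU)+P\Delta_1 .
\]
The eigenvalues of $0.4\,U^\top MU$ are at least $0.4\cdot0.81(1-\delta^2)/\kappa^2\ge32\nu$ and at most $0.4\cdot1.21<1$. Therefore
\[
\|PU_1^+\|\le\frac{\|P\Ut_1\|}{\sigma_r(\Ut_1)}\le\frac{1-32\nu+4\nu}{1-\nu}\,\delta\le(1-27\nu)\delta .
\]
Together with \eqref{dis}, this yields $\Phi^{(\tau)}\le(1-26\nu)\delta\le(1-1/(4\kappa^2))\delta$.\qed

\begin{remark}
Part 1) concerns $\theta_t^{(\Tgd)}=U_g^{(\Tgd-1)}b_t^{(\Tgd)}$, as in \cite{KM}. The output line of the pseudocode there uses $U_g^{(\Tgd)}b_t^{(\Tgd)}$, and this vector is covered too. The initialization budget of \cite{KM} gives $m_0T\ge C\kappa^2\mu^2(d+T)r^2$, so Lemma~\ref{l:init} allows $\delta_0=0.1/\sqrt r$. Since $\qf(U)=U$, Proposition~\ref{p:qr} and \eqref{kras} give $\|U_g^+-U_g\|\le\sqrt r\,\delta$. By \eqref{task}, $\|b_t\|=\|\theta_t\|\le1.125\|\ts\|$. In the last iteration $\delta\le\frac43\delta_0\epsilon$, so $\|U_g^+b_t-\ts\|\le2.4\sqrt r\,\delta\|\ts\|\le\epsilon\|\ts\|$.
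\end{remark}

\section{The Logarithmic Sample Condition}\label{sec:log}

The proof of Theorem~\ref{thm} is complete. This section treats the statement of \cite{KM} read literally, without the condition d) that its proof assumes.

\begin{proposition}
Without d), part 1) of Theorem~\ref{thm} can fail with probability tending to one, even under the displayed hypotheses of \cite[Theorem 1]{KM}. Part 2) holds with probability at least $1-1/d$ under a)--c) alone.
\end{proposition}

\begin{proof}
\emph{Part 1) can fail.} Let $r=1$, $\mu=2$, $d=9T+1$, and $\ts=u/\sqrt T$ for a unit vector $u$. Fix $\epsilon$ so that $\Tgd=1$. Fix $m=m_0$ to be a constant large enough for the sample hypothesis, and let $T\to\infty$.

The initial vector lies in the range of $H=[X_t^\top\hat z_t]$, where $\hat z_t=z_t/\|z_t\|$, or a fixed unit vector if $z_t=0$. The vector $\hat z_t$ depends on $X_t$ only through $X_tu$. So $PH$ is a $9T\times T$ standard Gaussian matrix in a basis of $u^\perp$. With probability tending to one, $\sigma_T(PH)\ge\sqrt T$ and $\|u^\top H\|^2\le\sum_t\|X_tu\|^2\le4mT$. The initial subspace distance is then at least $(1+4m)^{-1/2}$.

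In the minimization step, $\|e_t\|\ge|\xi_t|$ and $\|p_t\|\ge(1+4m)^{-1/2}\|\ts\|$. The ratios $\xi_t/\|p_t\|$ are independent, with a common unbounded distribution that depends only on $m$. Hence $\max_t\|e_t\|/\|\ts\|\to\infty$ in probability.

\smallskip
\emph{Part 2) holds.} It suffices to recover \eqref{init} with $\delta_0=0.1$, \eqref{A} and \eqref{B} without a union bound over the tasks. We keep the events $\|\Gamma\|\le5\sqrt{d+T}$ and the event for $\Omega$.

A \emph{stage} is one initialization batch or one iteration. Call $t$ \emph{bad} in a stage if one of its uses of \eqref{iso} or of Hoeffding's inequality fails. Let $K_t\ge1$ be the least number for which its uses of \eqref{iso} hold with constants $1/K_t$ and $K_t$. Given the earlier stages, the variables $h_t=K_t^{10}\mathbf 1_{\{t\text{ bad}\}}$ are independent, and $\Pr(t\text{ bad})\le4e^{-m/800}$.

For an $m\times k$ standard Gaussian matrix $G$ with $2\le k\le m-4$, and for $s\ge1$, \cite[Proposition 10.4]{HMT} states that
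\[
\Pr\Bigl(\|G^\dagger\|\ge\frac{e\sqrt m}{m-k+1}\,s\Bigr)\le s^{-(m-k+1)} .
\]
With $k=r+1$ and Proposition~\ref{p:ds}, this gives $\Ex K_t^{80}\le C$. By Cauchy--Schwarz, $\Ex h_t^4\le Ce^{-cm}$, so $\Ex(\sum_t(h_t-\Ex h_t))^4\le CT^2e^{-cm}$. Condition c) makes $m$ larger than any prescribed constant. Thus $\Ex h_t\le1/(2m)$, and Markov's inequality gives $\sum_th_t\le T/m$ except with probability $(mT)^{-2}$. On this event,
\begin{equation}\label{bad}
\sum_{t\text{ bad}}K_t^{10}\|\ts\|^2\le\mu^2r/m\le\zeta^2 .
\end{equation}
There are at most $d$ stages and $mT\ge2d$. These exceptions have total probability at most $1/(4d)$, which replaces the term $2dTe^{-m/800}$ in Step~3.

In the first initialization batch, \eqref{bad} and $\|\Ts\|_F\ge1$ show that $\sum_t\|y_t\|^2/m_0$ lies between $0.8\|\Ts\|_F^2$ and $1.3\|\Ts\|_F^2$. So $4\mu^2r/T\le\alpha_g\le13\kappa^2\mu^2r/T$. In the second batch, truncation gives $\|z_t\|^2\le m_0\alpha_g$, so the noise term has norm at most $5\sqrt{13}\,\kappa\zeta$. Replacing each bad $\beta_t$ by $\max(\beta_t,1/2)$ adds at most $\zeta/2$. The total is below $19\kappa\zeta\le0.1/(6\kappa)$, which proves \eqref{init}.

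In an iteration, the good columns obey the earlier bounds. For a bad task, the same arguments give
\[
\|\xi_t\|\le\|e_t\|\le K_t^2\delta\|\ts\|,\qquad\|b_t\|\le2K_t^2\|\ts\|,\qquad\beta_t\le K_t^2 .
\]
By \eqref{bad}, the bad columns add at most $\zeta\delta$ to $\|[\xi_t]\|$. This proves \eqref{A}, and hence \eqref{BE}. Resetting the bad entries of $D$ to $1$ changes $ED$ by at most $\zeta\delta$. The bad columns of $N$ contribute to any $G(S)$ at most
\[
5\sqrt{d+T}\,\Bigl(\sum_{t\text{ bad}}\frac{\beta_t\|e_t\|^2\|b_t\|^2}m\Bigr)^{1/2}\le10\zeta^2\delta .
\]
The left side of \eqref{B} is thus at most $1.01(7+1)\zeta\delta+10\zeta^2\delta\le\nu\delta$, as required.
\end{proof}

\section{Conclusion}

The guarantee of Kang and Moothedath follows from two facts. The initialization is a power iteration on a reweighted data matrix. Each later iteration is one Krasulina step for a reweighted task covariance, up to an error that is a small multiple of the potential. The same argument gives a basin of constant radius and a sample complexity linear in the rank; the case $L=1$ gives these for centralized AltGDmin. Like the original, the proof depends on Gaussian designs and on fresh samples at each step.

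\end{document}
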